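# THE ORACLE COST OF SKIPPING RESOLVED STATES IN DISCOUNTED POLICY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Active-set stochastic policy mirror descent (SPMD) stops estimating action values at a state once its optimal action is found. With horizon $\Gamma=(1-\gamma)^{-1}$, its known analysis needs $\widetilde O(\Gamma^6\varepsilon^{-2})$ iterations, and it was left open whether $\widetilde O(\Gamma^4\varepsilon^{-2})$ suffice. We study an oracle that returns, at each state, either unbiased action-value estimates in $[0,\Gamma]$ or the optimal action itself. On MDPs with four actions and $\mathrm{poly}(\Gamma/\varepsilon)$ states, every algorithm needs $\widetilde\Omega(\Gamma^6\varepsilon^{-2})$ calls to output a stationary policy that is ε-optimal at all states. SPMD matches this bound. If the oracle always returns estimates, the complexity is $\widetilde\Theta(\Gamma^4\varepsilon^{-2})$. Receiving optimal actions in place of estimates therefore costs exactly two powers of the horizon. The lower bound also refutes a general last-iterate bound of Ju & Lan (2025). The hard oracle chooses when to resolve each state, whereas active-set SPMD waits until its policy is nearly deterministic there. We prove that this timing recovers both powers when a deterministic optimal policy is irreducible and the rare-action threshold is lowered by a polylogarithmic factor.

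## 1 INTRODUCTION

Policy optimization alternates between estimating action values and improving the policy. Anonymous (2026), called *the source paper* below, saves samples on a single trajectory by skipping the estimates at resolved states. Its analysis needs $\widetilde O(\Gamma^6\varepsilon^{-2})$ iterations. The last-iterate bound of Ju & Lan (2025) would give $\Gamma^4$, but the source paper observes that its proof needs more control of the bias than is available. It asks whether the factor $\Gamma^2$ can be recovered.

Skipping looks free, since the optimal action is all one wants to know at a state. Consider, however, a prize worth 1 behind a gate and a combination lock. The gate charges 0.1, and a mistake in the lock sends the agent back to the gate. An agent that never pays loses at most 1. Now tell the agent, correctly, that paying is optimal, but withhold the combination. It pays again every few steps and loses order $\Gamma$.

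We turn this example into a lower bound for all algorithms, and then show why active-set SPMD escapes it.

**What has to be closed.** The lower bound faces two obstacles, and the recovery faces a third. *(i) Advice can be ignored.* The learner above could refuse to pay, so every rule for deciding which advice to follow must fail. *(ii) Estimates can expose the trap.* The learner may evaluate any policy, and the estimates at unresolved states must be exactly unbiased. They must still reveal neither the gate nor the prize. *(iii) Earlier iterates are poor comparators.* Sharp last-iterate proofs compare with earlier policies. The active-set estimator can have bias of order $\Gamma$ in those directions.

**Contributions.** *Conceptually*, we show that the cost of skipping depends on when a state is resolved. The sign of the resulting bias is not enough to obtain the faster rate.

*Technically*, (i) we arrange states in blocks, each of which may be the lock for its predecessor or the gate for its successor. (ii) We hide the prize by moment matching and remove the remaining bias with a rare correction. (iii) We run the last-iterate comparison on a debiased copy of SPMD that stays close to the real one.

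Formally, for $\gamma\ge3/4$:

- Theorem 3.2 and Proposition 3.3: if $K$ oracle calls return either optimal actions or estimates with bias at most $\varsigma$, the best error of a stationary output is $\widetilde\Theta(\min\{\Gamma,\ \Gamma^3/\sqrt K+\Gamma^2\varsigma\})$, for four actions and $\mathrm{poly}(K\Gamma)$ states.
- Theorem 3.5 and Corollary 3.6: with a lowered threshold and an irreducible deterministic optimal policy, active-set SPMD needs $\widetilde O(|\mathcal A|^{1-p}\Gamma^4\varepsilon^{-2})$ iterations, where $p=1/\log_2\Gamma$.
- Proposition 3.7: the exponent 4 is optimal for bounded unbiased oracles, on $\mathrm{poly}(K\Gamma)$ states.

**Scope.** The lower bounds count oracle calls and use noise of order $\Gamma$. They do not bound the number of trajectory samples. They apply to guarantees that, like the iteration bounds of both earlier papers, depend only polylogarithmically on $|\mathcal S|$.

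## 2 Related work and preliminaries

**Auto-exploration and last iterates.** Li & Lan (2025) introduced SPMD with pessimistic estimates at rare actions. Ju & Lan (2025) made the rollout length adaptive, and the source paper restricted rollouts to unresolved states. Table 1 places our results. Our comparison over shrinking time windows follows Shamir & Zhang (2013) and Jain et al. (2021), with a self-bounding martingale argument as in Harvey et al. (2019).

Table 1: Evaluations needed for a stationary ε-optimal policy, omitting $\varepsilon^{-2}$, logarithms and $|\mathcal A|$.

| Feedback | Earlier work | This paper |
|---|---|---|
| Weighted bias | $\Gamma^4$ claimed (Ju & Lan) | at least $\Gamma^6$ |
| Relative bias | at most $\Gamma^6$ (source paper) | at least $\Gamma^6$ |
| Active-set estimator | at most $\Gamma^6$ (source paper) | at most $\Gamma^4$, with a lowered threshold |

**Error propagation and lower bounds.** Approximate policy iteration can amplify evaluation errors by $\Gamma^2$. Scherrer & Lesner (2012) reduce the factor to $\Gamma$ with non-stationary outputs. Weisz et al. (2022) achieve $\Gamma$ with a stationary output when the estimates are accurate everywhere. In our model the factor $\Gamma^2$ returns, up to logarithms, for every algorithm with a stationary output and polynomially many calls. The black-box lower bounds of Paczolay et al. (2026) address a different question, the dependence on ε under first-order feedback.

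Helpful changes are known to hurt in semirandom inference (Moitra et al., 2016). Our block argument resembles the lower bound for randomized coordinated attack (Varghese & Lynch, 1996). We borrow moment matching from Lepski et al. (1999) and Cai & Low (2011), and hidden state labels from rich-observation lower bounds such as Sekhari et al. (2021).

**MDP and SPMD.** The MDP has finite spaces $\mathcal S,\mathcal A$, costs in $[0,1]$ and discount $\gamma\in[3/4,1)$. Fix a deterministic optimal policy, with actions $a^*(s)$. Write
$$\Delta(s,a)=Q^*(s,a)-V^*(s),\qquad \Delta(s)=\min_{a\ne a^*(s)}\Delta(s,a).$$
For $K$ iterations and confidence δ, set
$$p=\frac1{\log_2\Gamma},\quad D=1+\frac{|\mathcal A|^{1-p}-1}{p(1-p)},\quad L=\ln\frac{32|\mathcal S||\mathcal A|K}{\delta},\quad \alpha=\frac{\sqrt D}{\Gamma\sqrt{\ln(eK)}}.$$
The stepsizes are $\eta_t=\alpha/\sqrt{t+1}$, so $W_t:=\sum_{u<t}\eta_u$ lies in $[\alpha\sqrt t,2\alpha\sqrt t]$. Let $\mathsf D(y,x)$ be the Bregman divergence of $-\sum_ay_a^p/(p(1-p))$ with base point $x$. SPMD starts from the uniform policy and updates
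$$\pi_{t+1}(\cdot|s)=\arg\min_y\ \eta_t\langle\hat Q_t(s,\cdot),y\rangle+\mathsf D(y,\pi_t(\cdot|s)).$$

Let $\mathcal F_t$ be the history before evaluation $t$. Decompose $\hat Q_t=Q^{\pi_t}+b_t+\zeta_t$, where the bias $b_t$ is $\mathcal F_t$-measurable and $\mathbb E[\zeta_t|\mathcal F_t]=0$. Put $e_t=V^{\pi_t}-V^*$. The *relative bias* condition is
$$b_t(s,a)-b_t(s,a^*(s))\ge-\varsigma\qquad\text{for all }s,a.\tag{1}$$

**Lemma 2.1** (source paper, Lemmas G.2–G.7). *Suppose the estimates lie in $[0,\Gamma]$ and always satisfy (1). With probability at least $1-\delta/8$, for all $1\le t\le K$ and all $s,a$:*

1. $|\sum_{u<t}\eta_u\zeta_u(s,a)|\le\sqrt{2DL}$;
2. $\sum_{u<t}\eta_ue_u(s)\le\Gamma(5D\sqrt L+\varsigma W_t)$;
3. $\|e_t\|_\infty\le9\Gamma^3\sqrt{DL\ln(eK)/t}+\Gamma^2\varsigma$.

The cited proofs of these three bounds use only the stated hypotheses, and hold for any $K$ and $\varsigma$.

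## 3 Main results

### 3.1 Optimal actions in place of estimates

**Definition 3.1** (Resolving oracle). The algorithm knows $\mathcal S,\mathcal A,\gamma$. In round $t=1,\dots,K$ it submits any stationary policy $\pi_t$. The oracle has fixed sets $\mathcal R_1\subseteq\mathcal R_2\subseteq\cdots$ of *resolved* states.

- At $s\in\mathcal R_t$ it returns $a^*(s)$.
- At $s\notin\mathcal R_t$ it returns estimates $\hat Q_t(s,a)\in[0,\Gamma]$ with $|b_t(s,a)|\le\varsigma$ for all $a$.

After $K$ rounds the algorithm outputs a stationary policy $\hat\pi$. Both the algorithm and its policies may be randomized.

**Theorem 3.2** (Lower bound). *There are absolute constants $c,C>0$ with the following property. For every $\gamma\in[3/4,1)$, $K\ge1$, $\varsigma\ge0$ and every algorithm, there are an MDP and a resolving oracle such that, with probability at least $3/4$,*
$$\|V^{\hat\pi}-V^*\|_\infty\ \ge\ \frac{c}{\ln^4(K\Gamma)}\min\Big\{\Gamma,\ \frac{\Gamma^3}{\sqrt K}+\Gamma^2\varsigma\Big\}.$$
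*The MDP has four actions and at most $(K\Gamma)^C$ states, and every policy induces an irreducible chain.*

**Proposition 3.3** (Matching upper bound). *Fix $|\mathcal A|$. With any resolving oracle, with probability at least $1-\delta$, the last iterate of SPMD has error $\widetilde O(\Gamma^3/\sqrt K+\Gamma^2\varsigma)$ at every state. The non-stationary policy that draws $u<K$ with probability $\eta_u/W_K$ and then follows $\pi_u$ has error $\widetilde O(\Gamma^2/\sqrt K+\Gamma\varsigma)$.*

*Proof.* At a resolved state, use the estimate $0$ for $a^*(s)$ and $\Gamma$ for the other actions. Then (1) holds everywhere with tolerance $2\varsigma$. Apply parts 3 and 2 of Lemma 2.1. □

**Reading the bound.** For $\varsigma=0$ and ε below an absolute constant, $\widetilde\Theta(\Gamma^6\varepsilon^{-2})$ calls are necessary and sufficient. With polynomially many calls, a tolerance $\varsigma=\widetilde O(\varepsilon/\Gamma^2)$ is also necessary. Under condition (1), therefore, no change of stepsizes, mirror map or stationary output rule improves either power of $\Gamma$ in the source paper.

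**Remark 3.4** (The weighted-bias bound fails). Proposition 2.2 of Ju & Lan (2025) assumes only bounded estimates and $\langle-b_t(s,\cdot),\pi_t(\cdot|s)-\pi^*(\cdot|s)\rangle\le\varsigma$, which (1) implies. With $\varsigma=0$, no regularizer and stepsize $1/(\Gamma\sqrt K)$, it asserts last-iterate error $\widetilde O(\Gamma^2/\sqrt K)$ with probability $1-\delta$. Take $K=\lceil\Gamma^5\rceil$ and $\delta=1/2$. The asserted error is $\widetilde O(\Gamma^{-1/2})$, while Theorem 3.2 gives $\widetilde\Omega(\Gamma^{1/2})$ with probability $3/4$. So the proof gap noticed in the source paper cannot be repaired under these hypotheses. This does not refute the guarantees that Ju & Lan state for their particular estimators.

### 3.2 Recovering the two powers

Call an action *rare* if $\pi_t(a|s)<\theta$. Call a state *active* if it has at least two non-rare actions. A *threshold estimator* satisfies:

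- **(E1)** All estimates lie in $[0,\Gamma]$, and rare actions receive $\Gamma$.
- **(E2)** Non-rare actions have $b_t\le0$.
- **(E3)** Non-rare actions at active states have $b_t\ge-\varsigma$.

**Theorem 3.5** (Last iterate with a threshold estimator). *Let $K\ge2$ and set*
$$B=7D\sqrt L,\qquad F=70\,\Gamma B\ln(eK),\qquad\theta=((1-p)F)^{-1/(1-p)},\qquad\varsigma=\Gamma/\sqrt K.$$
*Run SPMD with a threshold estimator. With probability at least $1-\delta/4$, for all $1\le t<K$, no $a^*(s)$ is rare, every non-rare action has $\Delta(s,a)\le2F/W_t$, and*
$$\|e_t\|_\infty\le4900\,\Gamma^2L^{5/2}\sqrt{D/t}.$$

Algorithm 1 of the source paper estimates non-rare pairs by truncated first-visit returns. Its rollout ends $\lceil\ln(\Gamma/\varsigma)/\ln(1/\gamma)\rceil$ steps after all non-rare pairs at active states have been visited. If the fixed optimal policy is irreducible, this is a threshold estimator (its Lemmas 5.1 and F.1).

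The source paper's *certified hitting cost* is $H_\theta(s)=\inf_{\tau\ge1}\tau/q_s(\tau)$. Here $q_s(\tau)$ is the infimum of the probability of reaching $s$ within τ steps, over starting states and stationary policies that give every $a^*(\cdot)$ mass at least θ.

**Corollary 3.6** (Single trajectory). *Suppose the fixed optimal policy is irreducible, and let $\varepsilon,\delta\in(0,1)$. Run that algorithm with the parameters of Theorem 3.5 and a suitable $K=\widetilde O(|\mathcal A|^{1-p}\Gamma^4\varepsilon^{-2})$. With probability at least $1-\delta$, the policy $\pi_{K-1}$ is ε-optimal at all states and the number of samples is*
$$\widetilde O\Big(\frac{|\mathcal A|^{1-p}\Gamma^5}{\varepsilon^2}+\frac{|\mathcal A|^{1-p}\Gamma^4}{\theta}\max_s\frac{H_\theta(s)}{\max\{\varepsilon,\Delta(s)\}^2}\Big).$$

The source paper has $\Gamma^7$ in the first term and $\varepsilon/\Gamma$ in place of ε in the second. Our threshold is still $\widetilde\Theta(1/(|\mathcal A|\Gamma))$, but it is smaller than theirs. Since $H_\theta$ can grow quickly as θ decreases, the second term need not improve on every instance.

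An unbiased oracle becomes a threshold estimator once its rare entries are overwritten by $\Gamma$. Theorem 3.5 is thus optimal in $\Gamma$ and $K$, up to logarithms, by the following bound.

**Proposition 3.7** (No resolved states). *For every algorithm making $K$ calls, there are a two-action MDP with at most $(K\Gamma)^C$ states and an unbiased oracle with all $\mathcal R_t=\varnothing$ such that, with probability at least $3/4$, the error is at least $\frac1{128}\min\{\Gamma,\Gamma^2/\sqrt K\}$.*

## 4 Sharpness on a gate-and-lock family

The prize consists of many small wagers. The optimal policy profits from it, but no policy the learner can find does.

**Lemma 4.1** (Matched moments). *For each $n\ge1$ there are distributions $\mu_\top,\mu_\bot$ on $[-1,1]$ with equal moments of every degree below $2n$, such that $g:=\int|v|\,d\mu_\top-\int|v|\,d\mu_\bot\ge1/(2n^2)$.*

Take $n=\lceil C_1\ln(K\Gamma)\rceil$ and $N=\lceil(K\Gamma)^{C_2}\rceil$, where $C_1$ and then $C_2$ are large absolute constants. Set
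$$\ell=\lceil4\ln\Gamma\rceil,\qquad\xi=\min\Big\{\frac1{16\Gamma},\frac{\Gamma}{8\sqrt K}+\varsigma\Big\},\qquad U=g\xi\Gamma,\qquad\varphi=\frac{\gamma^{\ell+1}U}{2(\ell+1)}.$$
Here $U$ is the prize and φ is the fee. Note that $\varphi+\xi\le1/8$, $(3/4)^\ell\le1/\Gamma$ and $\gamma^{\ell+1}\ge e^{-4}$.

**Example 4.2** (Gates and locks).

*Labels.* There are two *pool* labels $\top,\bot$. Every other label is a tuple $(i,j,r,\sigma)$, with chain $i\in[3(K+1)]$, block $j\in\{0,\dots,K+1\}$, layer $r\in[\ell]$ and key $\sigma\in\{0,1\}$. Let $Z$ be the number of labels, and put $\mu_z=\mu_\bot$ for all $z\ne\top$.

*States.* Each of $N$ states independently draws a uniform label $z_s$ and then $v_s\sim\mu_{z_s}$. The states with label $z$ form *class* $z$. Write $\mathrm{avg}_z$ for the average over this class, taken to be zero if it is empty. Independently, each chain draws a uniform *trap position* $k_i\in[K+1]$.

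*Actions and costs.* An action consists of a move $m\in\{0,1\}$ and a wager $w\in\{-1,1\}$. Its cost is
$$c(s,(m,w))=\tfrac12+\varphi m-\xi v_sw.$$

*Transitions.* In chain $i$, the *gate* consists of the $\ell$ labels $(i,k_i-1,\cdot,1)$. *Stage* $r$ consists of the two labels $(i,k_i,r,\cdot)$, and stage $\ell+1$ is $\top$. Going to a set of labels means drawing one of them uniformly, and then a uniform state of that class.

- From the gate, move 1 goes to stage 1 and move 0 goes to the gate.
- From stage $r\le\ell$, move σ goes to stage $r+1$ and the other move goes to the gate.
- From any other tuple label, move σ goes to $\top$ and the other move goes to $\bot$.
- From a pool, both moves go to the same pool.

In block 0 the move is forced: both moves have the cost and transition of move σ.

*Schedule.* The set $\mathcal R_t$ consists of the states in blocks $0,\dots,t$.

Call the draw *regular* if every class is nonempty and every $\mathrm{avg}_z|v|$ is within $\varphi/(8\xi\Gamma^2)$ of $\int|v|\,d\mu_z$.

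**Lemma 4.3** (Optimal actions). *For a regular draw and any trap positions, it is optimal to wager $\mathrm{sgn}(v_s)$ and to play move σ, or move 0 in a pool. Here $\mathrm{sgn}(0)=1$. In stages $1,\dots,\ell$, an action with the wrong move has gap at least $\varphi/16$.*

The revealed actions therefore do not depend on the trap positions. For a policy π, let $x_z$ be the class average of its probability of playing move σ, with $x_z=1$ in block 0. Let $\bar x_{i,j}$ be the mean of $x_z$ over the $2\ell$ labels in block $j$ of chain $i$.

**Lemma 4.4** (The trap). *For a regular draw, if $\bar x_{i,k_i-1}\ge3/4>\bar x_{i,k_i}$ for some $i$, then $\|V^\pi-V^*\|_\infty\ge c'\xi\Gamma^2/(n\ell)^2$, where $c'>0$ is an absolute constant.*

## 5 Proof sketch

### 5.1 Hiding the trap

Each state's estimates carry a weak signal about $v_s$. By moment matching, this signal says almost nothing about the state's label. Every submitted policy thus has nearly the same average cost in all unrevealed classes, and the oracle can report one continuation value for all of them. With high probability the transcript then agrees with one that is independent of the trap positions.

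The output follows the keys in block 0, where moves are forced. It cannot follow them in block $K+1$, which is never revealed. So in each chain it stops following them at some block. With $3(K+1)$ chains, one of these blocks is likely to be a trap position.

### 5.2 Why late resolution is safe

A threshold estimator has large bias only where the policy already gives little mass to the discarded actions. Removing this bias gives a second SPMD sequence within total variation $4|\mathcal A|\theta$ of the first. We compare the second sequence with its own earlier iterates. Transferring the comparison to the real sequence adds an error proportional to $\Gamma|\mathcal A|\theta\log K$ times the largest recent error. Our threshold makes this coefficient at most $1/2$, which closes the recursion.

## 6 Discussion

The exponent 6 is optimal for every method that relies only on bounded estimates and relative bias. Active-set SPMD reaches the exponent 4 because its policy concentrates at a state before that state is skipped. Two questions remain. The first is the complexity of the resolving oracle when $|\mathcal S|$ is much smaller than $K$. The second is whether Theorem 3.5 holds at the source paper's original threshold.

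## AI USE STATEMENT

An AI model (Claude) derived the results and wrote this paper. The proofs have not been independently verified, and no experiments were run.

## APPENDIX

Appendix A proves the lemmas of Section 4, and Appendix B proves the two lower bounds. Neither uses outside results on SPMD. Appendices C and D prove the upper bounds and can be read separately.

## A Proofs for the family

**Proof of Lemma 4.1.** Let $J$ be the sum of $n$ independent variables taking the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Let $J'$ be the sum of the first $n-1$. For any function $q$,
$$\mathbb E[(-1)^Jq(J)]=\tfrac14\,\mathbb E\big[(-1)^{J'}\big(2q(J')-q(J'-1)-q(J'+1)\big)\big].$$
Iterating $n$ times shows that the left side vanishes for polynomials of degree below $2n$. In particular, each parity of $J$ has probability $1/2$.

Let $\mu_\top$ and $\mu_\bot$ be the laws of $J/n$ given that $J$ is odd and even, respectively. Their moments match. For $q=|\cdot|$ the right side equals $-\frac12\Pr(J'=0)$, so $g=\Pr(J'=0)/n$. Zero is the most likely of the $2n-1$ values of $J'$, which gives the bound. □

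**Proof of Lemma 4.3.** Wagers do not affect transitions, so $\mathrm{sgn}(v_s)$ is an optimal wager. After each transition the state is uniform in its class. The choice of moves therefore reduces to an MDP on labels, with costs $\frac12+\varphi m-\xi\,\mathrm{avg}_z|v|$.

First replace $\mathrm{avg}_z|v|$ by $\int|v|\,d\mu_z$. After subtracting a constant, the costs become $\varphi m-g\xi\mathbf 1\{z=\top\}$. Under the proposed policy, let $J_0$ be the value on entering the gate and $J_r$ the value on entering stage $r$. Then
$$J_{\ell+1}=-U,\qquad J_r=\varphi/2+\gamma J_{r+1}\quad(1\le r\le\ell),\qquad J_0=\varphi+\gamma J_1.$$
Each of these is at most $(\ell+1)\varphi-\gamma^{\ell+1}U\le-\varphi$. Hence $J_0\ge J_1+\varphi$ and $J_r\ge J_{r+1}+\varphi/2$. Outside block 0, the gap of the wrong move is:

- $-(1-\gamma)J_0\ge\varphi/\Gamma$ at the gate;
- at least $\gamma(J_0-J_{r+1})-\varphi\ge(\frac32\gamma-1)\varphi\ge\varphi/8$ in stage $r\le\ell$;
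- at least $\gamma U-\varphi\ge\varphi$ at the other tuple labels;
- φ in the pools.

All these gaps are at least $\varphi/(2\Gamma)$. By regularity, restoring the true averages changes each cost by at most $\varphi/(8\Gamma^2)$, and each gap by at most $\varphi/(4\Gamma)$. Every gap keeps at least half its size. The policy has no improving action, so it is optimal. □

**Proof of Lemma 4.4.** Start by going to the gate of chain $i$. Under π, the position (gate or stage) is a Markov chain. It leaves the gate with probability at least $2\cdot\frac34-1=\frac12$ per step. The probabilities of passing the $\ell$ stages have mean below $3/4$. By the AM–GM inequality, their product is at most $(3/4)^\ell\le1/\Gamma$.

An *attempt* starts at the gate. It ends either with a wrong move in a stage, which is a failure, or on reaching $\top$. Its length $T$ satisfies $\mathbb ET\le\ell+2$. Let $q=\mathbb E[\gamma^T\mathbf 1\{\text{failure}\}]$. Then
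$$1-q\le(1-\gamma)\mathbb ET+\frac1\Gamma\le\frac{\ell+3}\Gamma,\qquad q\ge\tfrac12\cdot\tfrac34\,\gamma^{\ell+1}.$$
Each failure starts a fresh attempt. The expected discounted number of failures is thus at least $\sum_{j\ge1}q^j=q/(1-q)$.

Now use $V^\pi-V^*=\mathbb E\sum_t\gamma^t\Delta(s_t,a_t)$ and Lemma 4.3. Some gate state has error at least
$$\frac\varphi{16}\cdot\frac{3\gamma^{\ell+1}\Gamma}{8(\ell+3)}.$$
Substituting the definition of φ, $g\ge1/(2n^2)$ and $\gamma^{\ell+1}\ge e^{-4}$ gives the claim. □

## B Lower bound proofs

Set $\rho=1/(20K)$ and $\beta=\min\{1/(2\sqrt K),\,4\xi/\Gamma\}$. Then $0\le\xi-\beta\Gamma/4\le\varsigma$. Given the draw, let $Y_{t,s}\in\{-1,1\}$ be independent coins with means $\beta v_s$.

**An ideal interaction.** For $1\le t\le K+1$, let $\mathcal Z_t$ contain the pools and all labels in blocks $j\ge t$. Let the σ-field $\mathcal G_{t,s}$ record:

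- the coins $Y_{u,s}$ for $u<t$;
- whether $z_s\in\mathcal Z_t$;
- the pair $(z_s,v_s)$ if $z_s\notin\mathcal Z_t$.

Let $\mathcal G_t$ be generated by these σ-fields and the algorithm's random seed. Given $\mathcal G_t$, the pairs $(z_s,v_s)$ are independent across states.

Write $\pi_{K+1}=\hat\pi$. Let $\psi^0_{t,s}$ and $\psi^1_{t,s}$ be the expected move and the expected wager of $\pi_t$ at $s$. For $d\in\{0,1\}$, let $\Lambda_t^d$ be the projection onto $[-1,1]$ of
$$\frac ZN\sum_s\psi^d_{t,s}\ \mathbb E\big[\mathbf 1\{z_s=\bot\}v_s^d\ \big|\ \mathcal G_{t,s}\big],$$
where $v_s^0=1$. Put $\lambda_t=\frac12+\varphi\Lambda_t^0-\xi\Lambda_t^1$.

The ideal reply at a resolved state is $(\sigma,\mathrm{sgn}(v_s))$. At an unresolved state it is
$$\hat Q_t^{\rm id}(s,(m,w))=\tfrac12+\varphi m-\tfrac\Gamma4Y_{t,s}w+\gamma\Gamma\lambda_t.\tag{2}$$
By induction, $\pi_t$ is $\mathcal G_t$-measurable in this interaction. The interaction does not involve the trap positions.

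**Lemma B.1** (Unrevealed classes look alike). *In the ideal interaction, for $t\le K+1$, $z\in\mathcal Z_t$ and $d\in\{0,1\}$,*
$$\mathbb E\big|\mathrm{avg}_z(v^d\psi_t^d)-\Lambda_t^d\big|\le2\sqrt{Z/N}+2^{3-2n}.$$

*Proof.* Define
$$X_z=\frac ZN\sum_s\mathbf 1\{z_s=z\}v_s^d\psi_{t,s}^d,\qquad n_z=\frac ZN\sum_s\mathbf 1\{z_s=z\}.$$
Then $X_z=n_z\,\mathrm{avg}_z(v^d\psi_t^d)$. So $X_z$ differs from the class average by at most $|1-n_z|$, whose expectation is at most $\sqrt{Z/N}$. By conditional independence, $\mathbb E\,\mathrm{Var}(X_z|\mathcal G_t)\le Z/N$. Hence $\mathbb E|X_z-\mathbb E[X_z|\mathcal G_t]|\le\sqrt{Z/N}$.

Both $z$ and $\bot$ lie in $\mathcal Z_t$. Summing over the possible coin sequences of one state gives
$$\mathbb E\big|\mathbb E[X_z-X_\bot|\mathcal G_t]\big|\le\mathbb E_y\Big|\int v^d\prod_{u<t}(1+\beta vy_u)\ d(\mu_z-\mu_\bot)(v)\Big|,$$
where $y$ is uniform on $\{-1,1\}^{t-1}$.

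Expand the product as $\sum_j(\beta v)^jE_j(y)$, where $E_j$ is the $j$th elementary symmetric polynomial. Its monomials are orthonormal, so $\mathbb E_y|E_j|\le\binom{t-1}j^{1/2}\le K^{j/2}$. By Lemma 4.1, the terms with $j<2n-1$ integrate to zero. Since $\beta\sqrt K\le1/2$, the remaining terms contribute at most $2\sum_{j\ge2n-1}2^{-j}=2^{3-2n}$.

Finally, $\Lambda_t^d$ is the projection of $\mathbb E[X_\bot|\mathcal G_t]$. Projection does not increase the distance to the class average, which lies in $[-1,1]$. □

**Proof of Theorem 3.2.**

*Step 1: good events.* Let $\mathcal E$ be the event that all the differences in Lemma B.1 are at most ρ. By Markov's inequality and a union bound,
$$\Pr(\mathcal E^c)\le\frac{2(K+1)Z}{\rho}\big(2\sqrt{Z/N}+2^{3-2n}\big).$$
Since $Z=O(K^2\ln\Gamma)$, this is at most $1/20$ for large $C_1,C_2$.

The same variance calculation gives $\mathbb E\big|\mathrm{avg}_z|v|-\int|v|\,d\mu_z\big|\le2\sqrt{Z/N}$ and $\Pr(n_z=0)\le\sqrt{Z/N}$. The inverse of the regularity tolerance is $O(n^2\ell\Gamma)$. For large $C_2$, the draw is therefore irregular with probability at most $1/20$.

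*Step 2: the ideal output is trapped.* On $\mathcal E$, every class in block $K+1$ has average move within ρ of $\Lambda^0_{K+1}$. The two keys appear equally often among its labels, so $\bar x_{i,K+1}\le\frac12+\rho<\frac34$. Also $\bar x_{i,0}=1$. Each chain thus has a first block $\hat k_i\in[K+1]$ with $\bar x_{i,\hat k_i}<3/4$.

The trap positions are independent of the ideal interaction. The conditional probability that $k_i\ne\hat k_i$ for every $i$ is
$$\Big(1-\frac1{K+1}\Big)^{3(K+1)}\le e^{-3}<\frac1{20}.$$
Otherwise Lemma 4.4 applies to $\hat\pi$ whenever the draw is regular.

*Step 3: a valid oracle.* Fix a regular draw and trap positions. At unresolved states define the residual
$$R_t(s,a)=Q^{\pi_t}(s,a)-c(s,a)-\gamma\Gamma\lambda_t,$$
which is determined before the coins of round $t$ are drawn. The real oracle acts as follows.

- If $|R_t|\le\Gamma\rho/8$ at all unresolved pairs, it draws one fresh $I_t\sim\mathrm{Bernoulli}(\rho)$ and returns $\hat Q_t^{\rm id}+I_tR_t/\rho$.
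- Otherwise it returns $Q^{\pi_t}$ exactly at the unresolved states.

In the first case the bias is $(\xi-\beta\Gamma/4)v_sw$, which is at most ς in absolute value. The reply (2) lies within $\Gamma/4+\Gamma(\varphi+\xi)\le3\Gamma/8$ of $\Gamma/2$, and the correction is at most $\Gamma/8$. So the estimates lie in $[0,\Gamma]$. At resolved states the oracle gives the ideal reply, which is correct by Lemma 4.3. It is therefore a resolving oracle for every history.

*Step 4: coupling.* A state unresolved in round $t$ lies in a pool or in a block $j\ge t+1$. Every label reachable from block $j$ is a pool or lies in a block numbered at least $j-1$. Thus all labels reachable from an unresolved state lie in $\mathcal Z_t$.

On $\mathcal E$, the average cost of the ideal query $\pi_t$ in each such class is within $(\varphi+\xi)\rho\le\rho/8$ of $\lambda_t$. Summing over future steps gives
$$|R_t|\le\gamma\Gamma\rho/8.\tag{3}$$
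Hence, for a regular draw, the real and ideal interactions coincide on $\mathcal E$ unless some $I_t=1$. That has probability at most $K\rho=1/20$.

Combining the four failure probabilities, the real output has error at least $c'\xi\Gamma^2/(n\ell)^2$ with probability at least $4/5$. We have $n,\ell=O(\ln(K\Gamma))$ and
$$\xi\Gamma^2\ge\tfrac1{16}\min\{\Gamma,\ \Gamma^3/\sqrt K+\Gamma^2\varsigma\}.$$

*Step 5: irreducibility.* Mix every transition row with the uniform distribution, with weight $\varepsilon'>0$. Every policy becomes irreducible, and every $Q^\pi$ changes by at most $\varepsilon'\Gamma^2$. For small $\varepsilon'$:

- The policy of Lemma 4.3 remains optimal, because each alternative either has a positive gap or has the same cost and transition as the optimal action.
- The error in Lemma 4.4 decreases by at most a factor 2.
- The slack in (3) still gives $|R_t|\le\Gamma\rho/8$.

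Steps 3 and 4 therefore apply to the perturbed MDP. By averaging, some fixed regular draw and trap positions achieve the claimed probability. □

**Proof of Proposition 3.7.** Use the single label $\bot$, no moves, and $v_s$ uniform on $\{-1,1\}$. Set
$$\varphi=0,\qquad\xi=\min\{1/8,\ \Gamma/(64\sqrt K)\},\qquad\beta=4\xi/\Gamma.$$
Lemma B.1 holds without its last term. Steps 1, 3 and 4 then give an unbiased oracle whose interaction agrees with the ideal one with probability at least $9/10$.

Let $X=N^{-1}\sum_sv_s\psi^1_{K+1,s}$. The output's error, averaged over states, is $\Gamma\xi(1-X)$. Since $\mathbb Ev_s=0$ and $\beta\sqrt K\le1/16$, the expansion in Lemma B.1 gives, in the ideal interaction,
$$\mathbb E|X|\le N^{-1/2}+\sum_{j\ge1}16^{-j}=N^{-1/2}+\tfrac1{15}.$$
For large $N$, it follows that $\Pr(X>1/2)\le3/20$. So the error is at least $\Gamma\xi/2$ with probability at least $3/4$. Averaging fixes the instance. □

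## C Proof of Theorem 3.5

Let $f(x)=x^{p-1}/(1-p)$. This function is decreasing, and $f(\theta)=F$. Since $p\le1/2$ and $D\ge|\mathcal A|^{1-p}$,
$$|\mathcal A|\theta\le\frac1{245\,\Gamma\ln(eK)},\qquad|\mathcal A|\theta F\le\frac{2B}7,\qquad\varsigma W_K\le2\sqrt D.\tag{4}$$
Initially no action is rare. A rare action receives the largest estimate in its row, so its probability cannot increase and it stays rare (source paper, Lemma B.2). In Steps 1–3 we fix a state and omit it from the notation.

**Step 1: optimal actions never become rare.** Put $G_t(a)=\sum_{u<t}\eta_u(\hat Q_u(a)-\hat Q_u(a^*))$. Summing the optimality conditions of the mirror steps gives
$$f(\pi_t(a))=f(\pi_t(a^*))+G_t(a).\tag{5}$$
While no $a^*$ is rare, (E1)–(E3) give $b_t(a^*)\le0$ and $b_t(a)\ge-\varsigma$ for $a\ne a^*$. So (1) holds.

Following the source paper, consider the process that switches to exact values as soon as some $a^*$ is rare. Lemma 2.1 applies to it, and we work on the event of that lemma. By (4), $\sum_{u<K}\eta_ue_u\le\Gamma B$ at every state. Moreover,
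$$Q^{\pi_u}(a)-Q^{\pi_u}(a^*)\ge\Delta(a)-P(\cdot|s,a^*)^\top e_u.$$
Over any time interval, bias and noise decrease $G(a)$ by at most $2\sqrt D+4\sqrt{2DL}\le\Gamma B$. Therefore
$$G_t(a)-G_{t'}(a)\ge(W_t-W_{t'})\Delta(a)-2\Gamma B\qquad(0\le t'\le t\le K).\tag{6}$$
Apply (5) and (6) to the most likely action. This gives
$$f(\pi_t(a^*))\le f(1/|\mathcal A|)+2\Gamma B\le3\Gamma B<F.\tag{7}$$
The switch thus never occurs, and these inequalities hold for the real process. They also give $W_t\Delta(a)\le f(\pi_t(a))+2\Gamma B$, which is at most $2F$ for non-rare $a$.

**Step 2: a debiased copy.** Set $\check Q_u=\hat Q_u$ at non-rare actions of active states, and $\check Q_u=\hat Q_u-b_u$ elsewhere. Then
$$\check Q_u=Q^{\pi_u}+\check b_u+\zeta_u,\qquad-\varsigma\le\check b_u\le0,\qquad\|\check Q_u\|_\infty\le2\Gamma.$$
Let $\check\pi_u$ and $\check G_u$ be obtained by running the mirror steps on these vectors. Both (5) and (6) hold for them, by the same arguments. Rarity always refers to the real process.

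While $a$ is non-rare, $G(a)$ and $\check G(a)$ have equal increments. Once $a$ is rare, the increment of $G(a)$ is at least that of $\check G(a)$, because $b_u(a)\ge0\ge b_u(a^*)$. Thus $\check G_t\le G_t$, with equality at non-rare actions.

If $\check\pi_t(a^*)>\pi_t(a^*)$, then (5) would make every coordinate of $\check\pi_t$ exceed that of $\pi_t$, which is impossible. By (5) again, $\check\pi_t(a)\le\pi_t(a)$ for every non-rare $a$.

Suppose instead that $a$ first became rare at $t'\le t$. By (5) and (7), $\check G_{t'}(a)=G_{t'}(a)\ge F-3\Gamma B$. By (6),
$$f(\check\pi_t(a))\ge\check G_t(a)\ge F-5\Gamma B\ge F/2.$$
Hence $\check\pi_t(a)\le2^{1/(1-p)}\theta\le4\theta$. The total variation distance between $\pi_t$ and $\check\pi_t$ is therefore at most $4|\mathcal A|\theta$.

**Step 3: the cost of the difference.** We bound $W_t\sum_a\Delta(a)|\pi_t(a)-\check\pi_t(a)|$. Non-rare actions contribute at most $2F\cdot4|\mathcal A|\theta$.

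For a rare action let $x=\max\{\pi_t(a),\check\pi_t(a)\}\le4\theta$. Apply (5) and (6) to the process attaining this maximum. Since $xf(x)=x^p/(1-p)$,
$$W_t\Delta(a)\,x\le xf(x)+2\Gamma Bx\le4^p\theta F+8\Gamma B\theta\le3\theta F.$$
The total is at most $11|\mathcal A|\theta F\le4B$. Writing $Q^{\pi_u}=V^*+\Delta+\gamma Pe_u$, we obtain, for $t\ge1$ and every $u$,
$$|\langle Q^{\pi_u},\pi_t-\check\pi_t\rangle|\le4B/W_t+4|\mathcal A|\theta\|e_u\|_\infty.\tag{8}$$

**Step 4: comparison over a window.** Fix a state $s$ and times $1\le t<K$ and $t/2\le\tau\le t$. Let κ be the normalized discounted occupancy measure of $\pi_\tau$ started at $s$. Write $\langle\cdot,\cdot\rangle_\kappa$ for the κ-average of the rowwise inner products. Define
$$\Phi_u=\sum_q\kappa(q)\,\mathsf D(\check\pi_\tau(\cdot|q),\check\pi_u(\cdot|q)),\qquad W=\sum_{u=\tau}^t\eta_u,\qquad\Sigma=\Gamma^2\sum_{u=\tau}^t\eta_u^2.$$
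Let $\Phi^*=\max_{\tau\le u\le t}\Phi_u$.

The Hessian of the mirror map dominates that of negative entropy, so $\mathsf D(y,x)\ge\frac12\|x-y\|_1^2$. The standard mirror descent inequality then gives
$$\Phi_{u+1}-\Phi_u\le-\eta_u\langle\check Q_u,\check\pi_u-\check\pi_\tau\rangle_\kappa+2\eta_u^2\Gamma^2.\tag{9}$$

For $u\ge\tau$, the variables $X_u=-\eta_u\langle\zeta_u,\check\pi_u-\check\pi_\tau\rangle_\kappa$ are martingale differences with $|X_u|\le\eta_u\Gamma\sqrt{2\Phi_u}$. By Hoeffding's lemma, $\exp(\lambda\sum X_u-\lambda^2\Gamma^2\sum\eta_u^2\Phi_u)$ is a supermartingale. Take $\lambda=1/(2\Sigma)$. By Ville's inequality, except with probability $e^{-2L}$, every partial sum starting at τ and ending by $t$ satisfies
$$\sum X_u\le\Phi^*/2+4L\Sigma.\tag{10}$$
This argument does not condition on Step 1. A union bound over $(s,\tau,t)$ costs $|\mathcal S|K^2e^{-2L}\le\delta/8$.

Let $M=\max_{t/2\le u\le t}\|e_u\|_\infty$ and $\omega=8B/W_{\lceil t/2\rceil}+8|\mathcal A|\theta M+\varsigma$. The performance difference identity reads
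$$\langle Q^{\pi_u},\pi_u-\pi_\tau\rangle_\kappa=(e_u(s)-e_\tau(s))/\Gamma.$$
Applying (8) at times $u$ and τ yields
$$\langle Q^{\pi_u}+\check b_u,\check\pi_u-\check\pi_\tau\rangle_\kappa\ge(e_u(s)-e_\tau(s))/\Gamma-\omega.$$
Now sum (9), using (10) and $\Phi_\tau=0$. For every $\tau\le t'\le t$,
$$\Phi_{t'+1}+\frac1\Gamma\sum_{u=\tau}^{t'}\eta_u(e_u(s)-e_\tau(s))\le\omega W+6L\Sigma+\Phi^*/2.\tag{11}$$

Suppose τ minimizes $e_u(s)$ over $[\tau,t]$. All summands in (11) are then nonnegative, so $\Phi^*\le2(\omega W+6L\Sigma)$. Put
$$r_t=\frac{\Gamma B}{\alpha\sqrt t}=7\Gamma^2\sqrt{DL\ln(eK)/t}.$$
Our parameters give $\Gamma\omega\le12r_t+8\Gamma|\mathcal A|\theta M$ and $6L\Gamma\Sigma/W\le6L\Gamma^3\eta_\tau\le2\sqrt L\,r_t$. Taking $t'=t$ in (11), we conclude that
$$\frac1W\sum_{u=\tau}^t\eta_u(e_u(s)-e_\tau(s))\le\Xi:=28\sqrt L\,r_t+16\Gamma|\mathcal A|\theta M.\tag{12}$$

**Step 5: halving the window.** Start with a minimizer τ of $e_u(s)$ over $[t/2,t]$. The stepsizes in this range sum to at least $\alpha\sqrt t/2$. Since $\sum_u\eta_ue_u(s)\le\Gamma B$, we have $e_\tau(s)\le2r_t$.

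If $\tau<t$, consider the last $\lfloor(t-\tau+1)/2\rfloor$ times in $[\tau,t]$. They form at least a third of the window, and the stepsizes in the window differ by at most a factor $\sqrt2$. They thus carry at least a fifth of its weight. By (12), a minimizer $\tau'$ among them satisfies $e_{\tau'}(s)\le e_\tau(s)+5\Xi$. It also minimizes over $[\tau',t]$, so the argument can be repeated.

We reach $t$ after at most $\log_2K$ repetitions. Taking the maximum over $s$ and using (4),
$$\|e_t\|_\infty\le2r_t+5\Xi\log_2K\le204L^{3/2}r_t+\tfrac12\max_{t/2\le u\le t}\|e_u\|_\infty.$$
Let $R=\max_{1\le t<K}\|e_t\|_\infty/r_t$. Since $r_u\le\sqrt2\,r_t$ for $u\ge t/2$, we have $R\le204L^{3/2}+R/\sqrt2$. Hence $R\le700L^{3/2}$. The theorem follows from $\ln(eK)\le L$. □

## D Proof of Corollary 3.6

Choose the least $K\ge2$ for which Theorem 3.5 gives $\|e_{K-1}\|_\infty\le\varepsilon$. Then $K=\widetilde O(D\Gamma^4\varepsilon^{-2})$, and $D=\widetilde O(|\mathcal A|^{1-p})$.

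We use Lemma C.1 of the source paper. It states that if no $a^*(\cdot)$ is rare, then from any starting state a non-rare pair at $s$ meets the stopping condition within
$$\big\lceil\ln(\Gamma/\varsigma)/\ln(1/\gamma)\big\rceil+\big\lceil2\theta^{-1}H_\theta(s)\ln(e/\delta')\big\rceil$$
steps, with probability at least $1-\delta'$. Its hypothesis is $\mathcal F_t$-measurable. Take $\delta'=\delta/(2|\mathcal S||\mathcal A|K)$, apply a union bound, and intersect with the event of Theorem 3.5. With probability at least $1-\delta$, every rollout then has length
$$\widetilde O\Big(\Gamma+\theta^{-1}\max_{s\text{ active}}H_\theta(s)\Big).$$

Let $\mathcal I=\max_sH_\theta(s)/\max\{\varepsilon,\Delta(s)\}^2$, so that $H_\theta(s)\le\mathcal I\,(\varepsilon^2+\Delta(s)^2)$. A state active at time $t\ge1$ has $\Delta(s)\le2F/W_t$, and at time 0 we have $\Delta(s)\le\Gamma$. Therefore
$$\sum_{t<K}\max_{s\text{ active}}H_\theta(s)\le\mathcal I\,\big(K\varepsilon^2+\Gamma^2+4F^2\alpha^{-2}\ln(eK)\big)=\widetilde O(D\Gamma^4\,\mathcal I).$$
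Dividing by θ and adding $\widetilde O(K\Gamma)$ gives the claim. □
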